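\documentclass[a4paper,english,aps,prl,twocolumn]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\IS}{I_{\mathrm{S}}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\wm}{w_{\max}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The Four Regimes of Optimal Information Storage in Discrete Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A synapse with finitely many states retains limited information about its past
inputs. We determine the limit, up to universal constant factors, in the model of
Barrett and van Rossum: $n$ independent synapses with $W$ states, one random pattern
of sparseness $p\le1/2$ per time step, and information computed from the
signal-to-noise ratio. As $N=pn$ increases, the optimal information per synapse is
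successively of order $1$, $(W^{2}/N)^{1/4}$, $W^{3/2}\sqrt{\Lambda/N}$ and
$W^{2}/\sqrt{N}$, where $\Lambda$ is logarithmic in $N/W^{4}$. The upper bounds hold
for all transition matrices and weights. They are attained by rules with an
oscillating memory trace. When $W$ and $N/W^{2}$ grow, these rules exceed the known
linear law $W/\sqrt{N}$ by an unbounded factor.
\end{abstract}
\maketitle

Experiments on single synapses suggest that plasticity moves them between a few
distinct levels \cite{petersen98,oconnor05}. A network built from such synapses
cannot keep learning without forgetting \cite{nadal86,parisi86,amit94}, and how
quickly it forgets depends on the transitions allowed between the states. Many
transition schemes have been proposed to slow the loss
\cite{fusi05,fusi07,benna16}. This raises the question of how much the best scheme
can store with a given number of states.

Barrett and van Rossum \cite{barrett08} made the question precise by adding up, over
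all learned patterns, the Shannon information that a neuron's output carries about
their familiarity. For $n$ synapses with $W$ states and sparseness $p$, their
numerical optimization and expansions gave band-diagonal rules that store about
$0.075(W-1)/\sqrt{p(1-p)n}$ bits per synapse, with saturation at large $W$. The
saturated regime was studied further in Ref.~\cite{vanrossum12}. Lahiri and Ganguli
\cite{lahiri13} proved, for two-valued weights, that the signed area under the memory
curve is at most linear in $W$. Both results point to a capacity of order
$\min\{1,W/\sqrt{pn}\}$.

Here we find the order of the optimal capacity for all $n$, $W$ and $p$. Saturation
does require $W$ of order $\sqrt{pn}$. Outside saturation, however, the linear law is
replaced by three different laws. We give explicit rules that attain them and prove
that no rule does better by more than a constant factor.

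The model is that of Ref.~\cite{barrett08}. At every time step each synapse receives
an independent input $x$, which is high, $x=q=1-p$, with probability
$p\in(0,\tfrac12]$, and otherwise low, $x=-p$. A learning rule is a pair of
$W\times W$ Markov matrices $M^{+}$ and $M^{-}$, applied after high and low inputs.
All synapses use the same rule, independently. We assume that $M=pM^{+}+qM^{-}$ has a
unique equilibrium $\pi$ and that the synapses are in equilibrium; transient states
are allowed. State $i$ has a real weight $w_{i}$, with
$\langle w^{2}\rangle=\sum_{i}\pi_{i}w_{i}^{2}>0$ and $\wm=\max_{i}|w_{i}|$.

Let $X_{0},X_{1},\ldots$ be the states of one synapse, where the input $x_{k}$ drives
the step from $X_{k}$ to $X_{k+1}$. We write $\E$ for equilibrium averages and
$\E_{i}$ for averages given $X_{0}=i$. For a real or complex function $u$ of the
state, put $Pu(i)=\E_{i}u(X_{1})$, $\|u\|^{2}=\sum_{i}\pi_{i}|u(i)|^{2}$, and
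\begin{equation}
b_{i}(u)=\pi_{i}\,\E_{i}[x_{0}u(X_{1})],\qquad b(u)=\sum_{i}b_{i}(u).
\end{equation}
Note that $\|Pu\|\le\|u\|$. The neuron's output is the weighted sum of its inputs.
Its mean is zero for a novel pattern and $nm(t)$ for a pattern of age $t$, where
\begin{equation}
m(t)=b(P^{t}w)=pq\,w^{T}M^{t}(M^{+}-M^{-})\pi
\end{equation}
is the memory trace. The signal-to-noise ratio is
\begin{equation}
\SNR(t)=\frac{2n\,m(t)^{2}}{pq\langle w^{2}\rangle+\mathrm{Var}[x_{0}w(X_{t+1})]}.
\end{equation}
We shall only use the resulting inequalities
\begin{equation}
\frac{n\,m(t)^{2}}{pq\,\wm^{2}}\le\SNR(t)\le
\frac{2n\,m(t)^{2}}{pq\langle w^{2}\rangle},\label{eq:snr}
\end{equation}
which also hold in the equal-variance approximation of Ref.~\cite{barrett08}.

In the Gaussian approximation, a threshold on the output has error rate
$\rho=\frac12\mathrm{erfc}\sqrt{\SNR/8}$. Following Ref.~\cite{barrett08}, we take
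\begin{equation}
\begin{split}
I(t)&=1+\rho\log_{2}\rho+(1-\rho)\log_{2}(1-\rho),\\
\IS&=\frac1n\sum_{t\ge0}I(t)
\end{split}\label{eq:info}
\end{equation}
as the definition of the information per pattern and per synapse. Below, $c$ and $C$
are positive universal constants that may change from line to line. The constants in
$O(\cdot)$ are also universal, and $f\asymp g$ means $cg\le f\le Cg$. Since $I$
increases with the SNR, is bounded, and is asymptotically linear at zero, we have
$I\asymp\min\{1,\SNR\}$.

To state the result, let $\IS^{*}$ be the supremum of $\IS$ over all rules and
weights, and define
\begin{equation}
N=pn,\qquad\Lambda=1+\frac{\max\{0,\ln(N/W^{4})\}}{\ln(1/p)}.
\end{equation}
\emph{For all $n\ge1$, $W\ge2$ and $0<p\le\frac12$,}
\begin{equation}
\IS^{*}\asymp
\begin{cases}
1, & N\le W^{2},\\[2pt]
(W^{2}/N)^{1/4}, & W^{2}\le N\le W^{4},\\[2pt]
W^{3/2}\sqrt{\Lambda/N}, & W^{4}\le N\le W^{4}p^{1-W},\\[2pt]
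W^{2}/\sqrt{N}, & N\ge W^{4}p^{1-W}.
\end{cases}\label{eq:main}
\end{equation}
\emph{This remains true if the weights must be equidistant, $w_{i}=i-(W+1)/2$, or must
equal $\pm1$. It also remains true if only ages with $m(t)>0$ are counted.}

We begin with the lower bounds. Suppose that for each real $T\ge T_{0}$ there is a
rule with
\begin{equation}
m(t)\ge c\,\wm G/T\quad\text{for at least $T/4$ ages $t$},\label{eq:gain}
\end{equation}
where the gain $G$ is independent of $T$. By Eq.~(\ref{eq:snr}), these ages contribute
at least $c(T/n)\min\{1,nG^{2}/(pT^{2})\}$ to $\IS$. The choice
$T=\max\{T_{0},G\sqrt{n/p}\}$ gives
\begin{equation}
\IS\ge c\min\left\{\frac{G}{\sqrt N},\frac{G^{2}}{pT_{0}}\right\}.\label{eq:tune}
\end{equation}

The simplest example is the binary synapse of Ref.~\cite{barrett08}. Use only two
states, with weights $\pm\wm$, and let all other states lead to them. Potentiate with
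probability $fq$ after a high input and depress with probability $fp$ after a low one,
where $0<f\le1$. Then $m(t)=\wm fpq(1-2fpq)^{t}$. Hence Eq.~(\ref{eq:gain}) holds with
$G=1$, $T=1/(2fpq)$ and $T_{0}=1/p$, so that $\IS\ge c\min\{1,N^{-1/2}\}$. This proves
the lower bound in Eq.~(\ref{eq:main}) for $W$ below any fixed constant.

With many states, we store memories in the phase of a cycle. The synapse first performs
an input-driven random walk on a \emph{ladder}. It then runs along a \emph{delay line},
which returns it to the middle of the ladder. Leaving the ladder at the top shortens
the delay slightly. Because a long line keeps time accurately
\cite{aldous87,barato17}, this shift of phase survives for many cycles, during which
the ladder is free to process new inputs. Each step of the ladder can be made more
selective by requiring a run of high inputs. Counters and rare runs are classical tools
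of finite-memory hypothesis testing \cite{hellman70}.

The rule has integer parameters $d$, $B$, $L$ and a probability $r$, subject to
\begin{equation}
\begin{gathered}
d\ge1,\qquad B\ge B_{0},\qquad L\ge B^{2},\\
20dL\le W,\qquad0<r\le p^{d}/2,
\end{gathered}
\end{equation}
where $B_{0}$ is a sufficiently large universal integer. Put $K=B^{2}$, $a=B/L^{2}$
and $\ell=\lceil d/4\rceil$. The ladder has sites $j$ with $|j|<L$, and the line has
sites $l=0,\ldots,K-1$. Time is spent in rounds of $d$ steps, counted by a clock
$k=0,\ldots,d-1$. The site can change only at the end of a round, as follows.

On the ladder the synapse moves down with probability $r$, whatever the inputs. If the
first $\ell$ inputs of the round were all high, which is tracked by a one-bit flag, it
moves up with probability $r/p^{\ell}$. Otherwise it stays. Averaged over inputs, each
direction thus has probability $r$. The ladder position $-L$ is identified with line
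site $0$, and the position $+L$ with line site $B$. On the line the synapse advances
with probability $ra$ per round. Advancing from site $K-1$ leads to a state $*$. This
state lasts a single time step, after which a round begins at ladder site $0$. In all
we have used at most $2d(2L-1)+dK+1\le5dL\le W/4$ states.

We now construct a slowly decaying solution of $Pu=\lambda u$. Let $U_{j}$ and $V_{l}$
be its values at the start of a round on the ladder and on the line, and let
$V_{K}=u(*)$. In a state with clock $k\ge1$, define $u$ as $\lambda^{k-d}$ times its
expected value at the end of the round. Writing $\lambda^{d}=1+ry$, the remaining
equations are
\begin{equation}
\begin{gathered}
U_{j+1}-2U_{j}+U_{j-1}=yU_{j},\\
a(V_{l+1}-V_{l})=yV_{l},\\
U_{-L}=V_{0},\qquad U_{L}=V_{B},\qquad U_{0}=\lambda V_{K}.
\end{gathered}
\end{equation}
For a complex parameter $s$, set $V_{l}=e^{sl/K}$, $y=a(e^{s/K}-1)$,
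$\lambda=e^{-2\pi\ii/d}(1+ry)^{1/d}$, and
\begin{equation}
U_{j}=\frac{e^{s/B}+1}{2}\,\frac{\cosh\kappa j}{\cosh\kappa L}
+\frac{e^{s/B}-1}{2}\,\frac{\sinh\kappa j}{\sinh\kappa L},\label{eq:U}
\end{equation}
where $\kappa$ is a small solution of $2\cosh\kappa=2+y$. This solves every equation
except $U_{0}=\lambda V_{K}$, which holds if
\begin{equation}
\begin{split}
s&=2\pi\ii/d+F(s),\\
F(s)&=\ln\frac{1+e^{s/B}}{2\cosh\kappa L}-\frac{\ln(1+ry)}{d}.
\end{split}\label{eq:root}
\end{equation}

Here $\cosh\kappa L$ is a real polynomial in $y$, and
$|\kappa L|^{2}=O(L^{2}|y|)=O(|s|/B)$ for $|s|\le B$. Therefore, on a disk
$|s|\le cB$, the function $F$ is analytic, bounded by $1$ and real on the real axis,
with $F(0)=0$. On half that disk, Cauchy's estimates give
\[
F(s)=F'(0)s+O(|s|^{2}/B^{2}),
\]
where $F'(0)=O(1/B)$ is real. For large $B_{0}$, Rouch\'e's theorem provides a root of
Eq.~(\ref{eq:root}) in $|s-2\pi\ii/d|<1/d$. Taking real parts in that equation shows
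that $\re s=O(d^{-2}K^{-1})$. Consequently both $\re y$ and $|y|^{2}$ are
$O(ad^{-2}K^{-2})$, and $|\lambda|^{2d}=|1+ry|^{2}$ yields
\begin{equation}
|\lambda|\ge e^{-C/T},\qquad T=\frac{d^{3}K^{2}}{ra}=\frac{d^{3}B^{3}L^{2}}{r}.
\label{eq:decay}
\end{equation}
Furthermore, Eq.~(\ref{eq:U}) gives
\begin{equation}
\begin{split}
U_{j}&=1+O\!\left(\frac1{dB}\right),\\
U_{j}-U_{-j}&=\frac{sj}{BL}\left[1+O\!\left(\frac1B\right)\right].
\end{split}\label{eq:Uest}
\end{equation}
Since $|V_{l}|$ and $|\lambda|^{-d}$ are also $1+O(1/B)$, we have $|u|\le2$ in every
state.

It remains to see how strongly an input excites this mode. A simple random walk from
$0$, stopped at $\pm L$, visits $j$ on average $L-|j|$ times. Between visits to $*$ the
synapse therefore spends on average $(L-|j|)/(2r)$ rounds at ladder site $j$, and
$(K-B/2)/(ra)$ rounds on the line. The mean cycle length is
$\bar\tau=1+dBL^{2}/r$. The input matters only at a ladder site $j$, with clock
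$k<\ell$ and an unbroken run. This state has equilibrium probability
$p^{k}(L-|j|)/(2r\bar\tau)$. In it, a high instead of a low input raises the
probability that the round ends with an upward move from $0$ to $rp^{-k-1}$. Thus
\begin{equation}
b(u)=\frac{q}{2\bar\tau}\sum_{k<\ell}\lambda^{k+1-d}
\sum_{|j|<L}(L-|j|)(U_{j+1}-U_{j}).
\end{equation}
The terms of the first sum are within $O(1/B)$ of unit vectors that lie in a common
quarter circle, so this sum has modulus at least $d/8$. Summation by parts turns the
second sum into $\sum_{j=1}^{L}(U_{j}-U_{-j})+U_{-L}-U_{0}$. By Eq.~(\ref{eq:Uest}) its
modulus is at least $L/(dB)$. We conclude that
\begin{equation}
|b(u)|\ge\frac{cr}{dB^{2}L}=\frac{cG}{T},\qquad G=d^{2}BL.\label{eq:bu}
\end{equation}

To read out $u$ with prescribed weights, replace each state by two copies with opposite
weights of modulus at least $\wm/2$. Both the equidistant weights and the weights
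$\pm1$ supply $\lfloor W/4\rfloor$ such pairs. Unused states lead to $*$. At every step
the copy is chosen afresh, so that the mean weight in state $i$ is
$\frac14\wm\re[\alpha u(i)]$, where $\alpha\in\{\pm1,\pm\ii\}$ is fixed. This is
possible because $|u|\le2$. The trace is then exactly
\begin{equation}
m(t)=\tfrac14\wm\re\left[\alpha\lambda^{t}b(u)\right].\label{eq:trace}
\end{equation}
At each age, one of the four values of $\alpha$ makes the real part at least
$|\lambda^{t}b(u)|/\sqrt2$. Some value does so for a quarter of the ages $t<T$. By
Eqs.~(\ref{eq:decay}) and (\ref{eq:bu}), this proves Eq.~(\ref{eq:gain}). Varying $r$
gives every $T\ge T_{0}=2d^{3}B^{3}L^{2}p^{-d}$, and Eq.~(\ref{eq:tune}) becomes
\begin{equation}
\IS\ge c\min\left\{\frac{d^{2}BL}{\sqrt N},\frac{d\,p^{d-1}}{B}\right\}.
\label{eq:lower}
\end{equation}

Now let $W\ge W_{0}=20B_{0}^{2}$. If $N\le W^{4}$, take $d=1$ and
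$L=\lfloor W/20\rfloor$, and let $B$ be the integer in $[B_{0},\sqrt L]$ nearest to
$(N/W^{2})^{1/4}$. Then $B\asymp\max\{1,(N/W^{2})^{1/4}\}$, and Eq.~(\ref{eq:lower})
gives the first two lines of Eq.~(\ref{eq:main}). If $N>W^{4}$, take
\[
d=\left\lfloor\min\left\{\frac{\Lambda+1}{2},\frac{W}{W_{0}}\right\}\right\rfloor,
\qquad L=\left\lfloor\frac{W}{20d}\right\rfloor,
\]
and $B=\lfloor\sqrt L\rfloor$. Then $d\asymp\min\{\Lambda,W\}$ and
$p^{d-1}\ge W^{2}/\sqrt N$. Both terms in Eq.~(\ref{eq:lower}) are at least
$c\sqrt{dW^{3}/N}$, which gives the last two lines. All the lower bounds are now
proved.

We turn to the upper bounds, for an arbitrary rule with arbitrary weights. Discard the
transient states, leaving an irreducible chain with at most $W$ states, and normalize
$\|w\|=1$. The first two regimes follow from two sum rules,
\begin{align}
\sum_{t,i}b_{i}(P^{t}w)^{2}/\pi_{i}&\le pq,\label{eq:sum1}\\
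\sum_{t,i}\pi_{i}\,|b_{i}(P^{t}w)|&\le1.\label{eq:sum2}
\end{align}
For the first, the Cauchy--Schwarz inequality gives
$b_{i}(u)^{2}\le pq\,\pi_{i}^{2}\,\mathrm{Var}_{i}[u(X_{1})]$ for real $u$. Also
$\sum_{i}\pi_{i}\mathrm{Var}_{i}[u(X_{1})]=\|u\|^{2}-\|Pu\|^{2}$, which telescopes
along $u=P^{t}w$.

For the second, consider
$\Phi(u)=\sum_{i,j}\pi_{i}\pi_{j}|u(i)-u(j)|\le2\|u\|$. This is a weighted form of a
potential used for regular branching programs \cite{brry14}. By stationarity,
$\Phi(u)$ is the mean of $|u(X_{1})-u(X_{1}')|$ for two independent synapses. If they
start from $i\ne j$, the conditional mean is at least $|Pu(i)-Pu(j)|$. If both start
from $i$, it is at least
\[
\big|\E_{i,i}[(x_{0}-x_{0}')(u(X_{1})-u(X_{1}'))]\big|=2|b_{i}(u)|/\pi_{i},
\]
because $|x_{0}-x_{0}'|\le1$. Hence
$\Phi(u)-\Phi(Pu)\ge2\sum_{i}\pi_{i}|b_{i}(u)|$, and Eq.~(\ref{eq:sum2}) follows by
telescoping.

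Since $b(u)^{2}\le\sum_{i}b_{i}(u)^{2}/\pi_{i}$, Eq.~(\ref{eq:sum1}) gives
$\sum_{t}m(t)^{2}\le pq$, and so $\IS\le C$. Applying Cauchy--Schwarz to the two sum
rules together gives $\sum_{t,i}|b_{i}(P^{t}w)|^{3/2}\le\sqrt{pq}$. By H\"older's
inequality,
\begin{equation}
\sum_{t}|m(t)|^{3/2}\le\sqrt{pqW}.\label{eq:threehalves}
\end{equation}
As $I\le C\,\SNR^{3/4}$, we obtain $\IS\le C(W^{2}/N)^{1/4}$. This settles the first
two regimes. Equation~(\ref{eq:threehalves}) limits the summed trace over $T$ ages to
$(WT)^{1/3}$; the same exponent $1/3$ is the known threshold for detecting the bias of
a coin with little memory \cite{bgz21}.

The last two regimes need a limit on resonance. Fix a complex number $z$ with $|z|=1$.
Call $z$ \emph{resonant} if $|\arg z^{d}|\le1/(100W)$ for some integer $1\le d\le W$,
and let $d$ now denote the least such integer. In that case $z=\zeta e^{\ii\eta}$,
where $d|\eta|\le1/(100W)$ and, by minimality, $\zeta$ is a primitive $d$th root of
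unity. If $z$ is not resonant, put $d=W$. In both cases the points
$1,z,\ldots,z^{d-1}$ are at mutual distance at least $c/d$.

Start the synapse in a state $i$, let $\tau\ge1$ be its first return time, and put
$\delta=|1-\E_{i}z^{\tau}|$. Then $\E_{i}|z^{\tau}-1|^{2}\le2\delta$. \emph{We claim
that}
\begin{equation}
\E_{i}|z^{\tau}-1|\le C\sqrt{dW}\,\delta.\label{eq:return}
\end{equation}
The proof adapts to phases the martingale argument by which Aldous and Shepp
\cite{aldous87} bounded the precision of a finite-state timer.

Let $\phi(j)=\E_{j}z^{H}$, where $H\ge0$ is the time to reach $i$, so that
$\phi(i)=1$. Set $Y_{k}=z^{k}\phi(X_{k})$ for $k\le\tau$ and $Y_{k}=z^{\tau}$
afterwards. For $k\ge1$, $Y_{k}$ is the conditional expectation of $z^{\tau}$ given the
first $k$ steps, and $|Y_{k}|\le1$. Let $\mathcal E$ be the event that
\begin{equation}
|\phi(X_{k})-z^{-k}|\le\frac{1}{400d}\quad\text{for all }0\le k\le\tau.
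\label{eq:event}
\end{equation}
The left side equals $|Y_{k}-1|$. By Doob's inequality, $\mathcal E$ fails with
probability at most $Cd^{2}\delta$.

Suppose that $z$ is not resonant. Some state occurs twice by time $\min\{\tau,W\}$. On
$\mathcal E$ this would give $|z^{k}-1|\le1/(200W)$ for some $1\le k\le W$, which would
make $z$ resonant. So $\mathcal E$ always fails, and $\delta\ge c/W^{2}$. Then
$\E_{i}|z^{\tau}-1|\le\sqrt{2\delta}\le CW\delta$, as claimed.

Suppose instead that $z$ is resonant. Call the excursion \emph{regular} if $d$ divides
$\tau$ and $|\eta|\tau\le1$. Let $J=\lfloor1/(d^{2}|\eta|)\rfloor\ge100$, with
$J=\infty$ if $\eta=0$. On $\mathcal E$ we have $|\phi(X_{k})-\zeta^{-k}|<2/d$ for all
$k\le\min\{\tau,Jd\}$. Distinct $d$th roots of unity are at least $4/d$ apart, so in
this range the state $X_{k}$ determines $k$ modulo $d$. In particular, an excursion in
$\mathcal E$ with $\tau\le Jd$ is regular.

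An irregular excursion in $\mathcal E$ thus has $\tau>Jd$, and the $d$ sequences
\[
X_{j},X_{j+d},\ldots,X_{j+(J-1)d},\qquad j=1,\ldots,d,
\]
use disjoint sets of states. We have $0.98/d\le(J-1)d|\eta|\le1/d$. By
Eq.~(\ref{eq:event}), the values of $\phi$ at the two ends of each sequence therefore
differ by at least $1/(2d)$. Erase the loops from all the sequences. At most $W$ steps
remain in total, and a step from $X_{k}$ to $X_{k+d}$ changes $\phi$ by at most
$|Y_{k+d}-Y_{k}|+d|\eta|$. Summing and using Cauchy--Schwarz, we find
\[
\frac12\le\sqrt{WQ}+\frac1{100},\qquad Q=\sum_{k\ge1}|Y_{k+d}-Y_{k}|^{2}.
\]
Martingale increments are orthogonal, so $\E_{i}Q\le2d\delta$. Markov's inequality and
the bound on the failure of $\mathcal E$ now show that an excursion is irregular with
probability at most $CdW\delta$.

By Cauchy--Schwarz, the irregular excursions contribute at most $C\sqrt{dW}\delta$ to
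$\E_{i}|z^{\tau}-1|$, and hence also to $\E_{i}|\im z^{\tau}|$. On regular excursions,
$\im z^{\tau}=\sin\eta\tau$ has a fixed sign and $|z^{\tau}-1|\le2|\im z^{\tau}|$.
Because $|\E_{i}\im z^{\tau}|\le\delta$, they contribute at most
$2(\delta+C\sqrt{dW}\delta)$. This proves Eq.~(\ref{eq:return}).

We need the same estimate for $\sigma$, the first time $k\ge d$ at which $X_{k}=i$:
\begin{equation}
\E_{i}|z^{\sigma}-1|\le C\sqrt{dW}\,\delta.\label{eq:sigma}
\end{equation}
Let $0=t_{0}<t_{1}<\cdots$ be the visits to $i$. Then $\sigma=t_{\nu}$, where
$\nu\le d$ is a stopping time for the independent excursions. Write
$\bar\nu=\E_{i}\nu$. If $\bar\nu\le2$, Eq.~(\ref{eq:sigma}) follows from
Eq.~(\ref{eq:return}) by the triangle inequality and Wald's identity.

If $\bar\nu>2$, let $D=\max_{j\le\nu}|z^{t_{j}}-1|\le2$. Each increment of $z^{t_{j}}$
has a conditional mean of modulus $\delta$ and a conditional variance of at most
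$2\delta$. Doob's inequality gives
\[
\E_{i}D\le\min\{2,\bar\nu\delta+2\sqrt{2\bar\nu\delta}\}\le4\sqrt{\bar\nu\delta}.
\]
On the other hand, the $\nu$ points $z^{t_{0}},\ldots,z^{t_{\nu-1}}$ on the unit circle
are $c/d$ apart. So $D\ge c(\nu-1)/d$, and $\bar\nu\le Cd\,\E_{i}D$. The two
inequalities combine to give $\E_{i}D\le Cd\delta$, which implies
Eq.~(\ref{eq:sigma}) because $d\le W$.

Next, take any complex function $u$ and put $g=u-zPu$. The process
\begin{equation}
Z_{k}=z^{k}u(X_{k})-u(X_{0})+\sum_{j<k}z^{j}g(X_{j})
\end{equation}
is a martingale, with bounded increments $z^{k+1}[u(X_{k+1})-Pu(X_{k})]$. An excursion
from $i$ visits $j$ on average $\pi_{j}/\pi_{i}$ times, so
$\pi_{i}\E_{i}\sum_{k<\tau}|g(X_{k})|\le\|g\|$. Optional stopping at $\tau$ therefore
gives $\pi_{i}|u(i)|\delta\le\|g\|$. Optional stopping at $\sigma\ge d$, together with
Wald's identity and Eq.~(\ref{eq:sigma}), gives
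\begin{align*}
\pi_{i}\E_{i}|Z_{d}|&\le\pi_{i}\E_{i}|Z_{\sigma}|\\
&\le\pi_{i}|u(i)|\,\E_{i}|z^{\sigma}-1|+\bar\nu\|g\|\\
&\le C\sqrt{dW}\,\|g\|.
\end{align*}
We sum over $i$. We also note that $\E|Z_{d}|^{2}=d(\|u\|^{2}-\|Pu\|^{2})$ and
$\|u\|-\|Pu\|\le\|g\|$. Hence
\begin{equation}
\E|Z_{d}|\le C\sqrt{dW^{3}}\,\|g\|,\quad\E|Z_{d}|^{2}\le2d\|u\|\|g\|.
\label{eq:Z}
\end{equation}

The logarithm in Eq.~(\ref{eq:main}) arises because a synapse can exploit a long
period $d$ only by waiting for improbable input sequences. To quantify this, let $\R$
be the set of rarely occupied states, those with $\pi_{i}\le W^{-3/2}$. Their total
probability is at most $W^{-1/2}$. Put $b_{\R}=\sum_{i\in\R}b_{i}$ and
$m_{\R}(t)=b_{\R}(P^{t}w)$. The other states are controlled by Eq.~(\ref{eq:sum2}):
\begin{equation}
\sum_{t}|m(t)-m_{\R}(t)|\le W^{3/2}.\label{eq:common}
\end{equation}
For the rare states, introduce a second martingale,
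$S_{k}=\sum_{j<k}z^{-j-1}x_{j}\mathbf 1_{\R}(X_{j})$. Increments at different times
are uncorrelated, so
\begin{equation}
\E[S_{d}Z_{d}]=d\,b_{\R}(u),\qquad\E|S_{d}|^{2}\le dpW^{-1/2}.\label{eq:SZ}
\end{equation}

We use the Kearns--Saul inequality \cite{kearns98}, which states that for all real
$\theta$
\[
\E e^{\theta x}\le\exp\frac{(q-p)\theta^{2}}{4\ln(q/p)},
\]
with the limiting value understood at $p=\frac12$. The exponent is at most
$\theta^{2}/[4\ln(1/p)]$, because $\ln(1/q)\le2p\ln(1/p)$. Consider a sum of at most
$d$ inputs, each multiplied by a coefficient in $[-1,1]$ that is determined by the
past. By Chernoff's bound it exceeds $v\sqrt{d/2}$, for $v\ge0$, with probability at
most $p^{v^{2}/2}$.

By Doob's inequality and Eq.~(\ref{eq:SZ}), $|S_{k}|$ exceeds $\sqrt d$ for some
$k\le d$ with probability at most $pW^{-1/2}$. When it first does so, it is at most
$2\sqrt d$. Applying the Chernoff bound to the real and imaginary parts of the rest of
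the sum, with both signs, we get
\begin{equation}
\Pr\big[|S_{d}|>(2+v)\sqrt d\big]\le4W^{-1/2}p^{1+v^{2}/2}.
\end{equation}
For real $A\ge1$ let $s_{A}=(2+\sqrt{2A})\sqrt d$. Integrating the tail gives
$\E(|S_{d}|-s_{A})_{+}^{2}\le Cd\,\varepsilon_{A}$, where
\begin{equation}
\varepsilon_{A}=
\begin{cases}W^{-1/2}p^{1+A},&A<W,\\0,&A\ge W.\end{cases}
\end{equation}
The second case holds because $|S_{d}|\le d\le s_{A}$.

We now truncate, as in the proof of the level-one inequality for Boolean functions
\cite{odonnell14}. Insert $|S_{d}|\le s_{A}+(|S_{d}|-s_{A})_{+}$ in
Eq.~(\ref{eq:SZ}). Bound the first term with the first moment in Eq.~(\ref{eq:Z}), and
the second term with Cauchy--Schwarz and the second moment. The period $d$ cancels.
\emph{Thus, for every $|z|=1$, every $u$ and every $A\ge1$, with $g=u-zPu$,}
\begin{equation}
|b_{\R}(u)|^{2}\le C\left(AW^{3}\|g\|^{2}+\varepsilon_{A}\|u\|\|g\|\right).
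\label{eq:resolvent}
\end{equation}

Finally we pass from frequencies to ages. For an integer $T\ge1$, let $\chi(t)$ rise
linearly from $0$ to $1$ on $[0,T]$, equal $1$ on $[T,2T]$, fall linearly to $0$ on
$[2T,3T]$, and vanish elsewhere. Choose $u=\sum_{t}\chi(t)z^{t}P^{t}w$, for which
\[
g=\sum_{t\ge1}[\chi(t)-\chi(t-1)]\,z^{t}P^{t}w.
\]
By Parseval's identity, the averages of $\|u\|^{2}$ and $\|g\|^{2}$ over $|z|=1$ are at
most $3T$ and $2/T$. The average of $|b_{\R}(u)|^{2}$ is
$\sum_{t}\chi(t)^{2}m_{\R}(t)^{2}$. Averaging Eq.~(\ref{eq:resolvent}) therefore bounds
$\sum_{T\le t<2T}m_{\R}(t)^{2}$ by $C(AW^{3}/T+\varepsilon_{A})$. Replace $(T,A)$ by
$(2^{j}T,A+j)$ and sum over $j\ge0$. Since
$\varepsilon_{A+j}\le2^{-j}\varepsilon_{A}$, this gives
\begin{equation}
\sum_{t\ge T}m_{\R}(t)^{2}\le C\left(\frac{AW^{3}}{T}+\varepsilon_{A}\right).
\label{eq:tail}
\end{equation}

By Eq.~(\ref{eq:snr}), the information at each age satisfies
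\[
I\le C\sqrt{n/p}\,|m-m_{\R}|+C\min\{1,n\,m_{\R}^{2}/p\}.
\]
Equations (\ref{eq:common}) and (\ref{eq:tail}) then yield
\begin{equation}
\IS\le C\left(\frac{W^{3/2}}{\sqrt N}+\frac Tn+\frac{AW^{3}}{pT}
+\frac{\varepsilon_{A}}{p}\right).
\end{equation}
Take $A=\min\{\Lambda,W\}$ and $T=\lceil\sqrt{AW^{3}n/p}\,\rceil$. The last term is
either zero or $W^{-1/2}p^{\Lambda}$, and
$p^{\Lambda}\le\min\{1,W^{4}/N\}\le W^{2}/\sqrt N$. Hence
\begin{equation}
\IS\le C\sqrt{W^{3}\min\{\Lambda,W\}/N},
\end{equation}
which completes the proof of Eq.~(\ref{eq:main}).

The result is consistent with the area theorem of Ref.~\cite{lahiri13}, because the
trace in Eq.~(\ref{eq:trace}) oscillates. Its lobes cancel in the signed area, but they
do not cancel in the information. Reference~\cite{lahiri13} also derives from the area
constraint an envelope of order $W\sqrt n/t$ for the memory curve, which in our
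notation is $\sqrt{\SNR}$ with the sign of $m$. That envelope does not extend to
oscillating traces: for dense coding, our rule with $d=1$ and $L\asymp W$ exceeds it by
a factor of order $B$ at ages of order $T$. This remains so for the Poisson arrivals
used there, which replace $\lambda^{t}$ by $e^{(\lambda-1)t}$, with
$\re(\lambda-1)=r\re y=O(1/T)$. Our rules with $d>1$, in contrast, rely on exactly one
pattern arriving per time step.

The gain needs no knowledge of a pattern's age. The ages counted in
Eq.~(\ref{eq:gain}) share a positive lower bound on their signal, so one fixed
threshold serves them all. They do not form an interval, however, so we make no claim
about the time for which a memory is retrievable without interruption. We have also not
optimized the constants, and for small $W$ the band-diagonal rules may well remain the
best. All our statements concern the information as defined in Eq.~(\ref{eq:info}), and
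not the exact output distributions.

To summarize, Eq.~(\ref{eq:main}) fixes the optimal capacity of this model up to a
constant factor for every number of synapses, number of states and sparseness. A fixed
number of bits per synapse requires of order $\sqrt{pn}$ states, whatever the rule.
Beyond $pn=W^{2}$ the optimal capacity at first falls only as $n^{-1/4}$, so that
additional synapses are more useful than the linear law suggests. At $pn=W^{4}$ the
gain over that law has reached order $\sqrt W$. It then grows as the square root of a
logarithm, and attains its final order $W$ only when the number of synapses is
exponential in the number of states.

\begin{thebibliography}{99}

\bibitem{petersen98} C.~C.~H. Petersen, R.~C. Malenka, R.~A. Nicoll, and J.~J. Hopfield,
Proc. Natl. Acad. Sci. USA \textbf{95}, 4732 (1998).

\bibitem{oconnor05} D.~H. O'Connor, G.~M. Wittenberg, and S.~S.-H. Wang,
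Proc. Natl. Acad. Sci. USA \textbf{102}, 9679 (2005).

\bibitem{nadal86} J.-P. Nadal, G.~Toulouse, J.-P. Changeux, and S.~Dehaene,
Europhys. Lett. \textbf{1}, 535 (1986).

\bibitem{parisi86} G.~Parisi, J. Phys. A \textbf{19}, L617 (1986).

\bibitem{amit94} D.~J. Amit and S.~Fusi, Neural Comput. \textbf{6}, 957 (1994).

\bibitem{fusi05} S.~Fusi, P.~J. Drew, and L.~F. Abbott, Neuron \textbf{45}, 599 (2005).

\bibitem{fusi07} S.~Fusi and L.~F. Abbott, Nat. Neurosci. \textbf{10}, 485 (2007).

\bibitem{benna16} M.~K. Benna and S.~Fusi, Nat. Neurosci. \textbf{19}, 1697 (2016).

\bibitem{barrett08} A.~B. Barrett and M.~C.~W. van Rossum, \emph{Shannon information
capacity of discrete synapses}, arXiv:0803.1923 (2008); see also PLoS Comput. Biol.
\textbf{4}, e1000230 (2008).

\bibitem{vanrossum12} M.~C.~W. van Rossum, M.~Shippi, and A.~B. Barrett,
PLoS Comput. Biol. \textbf{8}, e1002836 (2012).

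\bibitem{lahiri13} S.~Lahiri and S.~Ganguli, in \emph{Advances in Neural Information
Processing Systems 26} (2013), p.~1034.

\bibitem{aldous87} D.~Aldous and L.~Shepp, Commun. Statist. Stochastic Models
\textbf{3}, 467 (1987).

\bibitem{barato17} A.~C. Barato and U.~Seifert, Phys. Rev. E \textbf{95}, 062409 (2017).

\bibitem{hellman70} M.~E. Hellman and T.~M. Cover, Ann. Math. Statist. \textbf{41}, 765
(1970).

\bibitem{brry14} M.~Braverman, A.~Rao, R.~Raz, and A.~Yehudayoff,
SIAM J. Comput. \textbf{43}, 973 (2014).

\bibitem{bgz21} M.~Braverman, S.~Garg, and O.~Zamir, \emph{Tight space complexity of the
coin problem}, in Proc. 62nd IEEE FOCS; ECCC TR21-083 (2021).

\bibitem{kearns98} M.~Kearns and L.~Saul, in \emph{Proc. 14th Conference on Uncertainty
in Artificial Intelligence} (1998), p.~311. For a proof see Theorem~4 of D.~Berend and
A.~Kontorovich, \emph{On the concentration of the missing mass}, arXiv:1210.3248.

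\bibitem{odonnell14} R.~O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge
University Press, 2014), Chap.~5.

\end{thebibliography}

\end{document}
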